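# A Short Proof of Consensus for Distributed Detection in Sensor Networks with Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit two theorems of Saligrama, Alanyali and Savas on deciding among $M$ hypotheses by message passing. The first identifies the hypotheses that belief propagation rejects when its edge matrix is primitive. The second states that a broadcast algorithm almost surely finds a MAP estimate under packet losses, provided that the link patterns are iid with irreducible mean and each sender normalizes by its number of successful links. We prove both theorems in full from one entrywise inequality, whose proof uses only multiplication of nonnegative matrices. The argument needs no Perron–Frobenius limit theorem, ergodicity coefficient, projective metric or lower bound on the normalizing weights. Finally, we give counterexamples to two further assertions of the original paper and prove corrected versions.

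## 1 Introduction

Sensors that observe a common event can try to reach a joint decision by exchanging log-likelihoods with their neighbors. Saligrama, Alanyali and Savas [13] showed that such exchanges obey linear recursions, so the decision is governed by long products of nonnegative matrices. The result they call their main one, [13, Theorem 4.1], determines the outcome of belief propagation (BP) when the edge matrix is primitive. The packet-loss result of their title, [13, Theorem 6.2], treats a broadcast algorithm over iid link patterns with irreducible mean. They derive the first from the Perron–Frobenius limit theorem and the second from the work of Wolfowitz [15]. This paper gives one short proof of both.

The broadcast recursion is also known as push-sum [9] or weighted gossip [1], and its convergence proofs fall into two groups. Those in the first group combine a mixing estimate with a lower bound on certain normalizing weights. Bénézit et al. [1], whose theorem is the closest to the one considered here, and Rezaienia et al. [12] bound the weights along a subsequence and cover the remaining times by monotonicity. The proofs in [10, 11] use such a bound to pass to a row-stochastic recursion. Proofs in the second group contract ratios directly. This approach goes back to Birkhoff [2] and Hopf [8] (see [14, Chapter 3]), and an elementary version for push-sum was given by Gerencsér and Hendrickx [6]. Sharp rates, which we do not pursue, are obtained from Lyapunov exponents in [5, 7].

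We start from Doeblin's device [4] of subtracting a rank-one matrix from a positive matrix; see [3] for a recent use in Perron–Frobenius theory. The remainder is usually estimated in norm. We instead compare it *entry by entry with the matrix it came from*. This comparison survives multiplication by arbitrary nonnegative matrices, so it bounds the relative error at every sensor and every time in one step. The resulting limit is classical, and our contribution is the proof. We have not seen this argument in the push-sum literature, although something so elementary may be known elsewhere.

Sections 2 and 3 fix notation. Section 4 proves the inequality and the BP theorem, Section 5 discusses variants of BP, and Section 6 proves the packet-loss theorem. Section 7 compares the proofs. For the two main theorems, only Lemma 4.1 and the proofs of Theorems 4.1 and 6.1 are needed.

The argument has three advantages: **(A)** The same lemma serves fixed and random networks. **(B)** No convergence theorem for matrix powers or products is quoted. **(C)** Small normalizing weights need no separate treatment.

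## 2 Setup

The sensors are the vertices of a finite, strongly connected directed graph $G=(V,E)$. An edge $e$ has source $s(e)$ and destination $d(e)$, and $N(v)=\{v':(v',v)\in E\}$.

The hypotheses $H_1,\dots,H_M$ have prior $\pi_o$. Under $H_i$ the observations $y_v$ are independent, with densities $f_{i,v}$. Put
$$\phi_v(H_i)=\pi_o(H_i)^{1/|V|}f_{i,v}(y_v),\qquad u^i(v)=\log\phi_v(H_i),\qquad U^i=\sum_{v\in V}u^i(v).$$
The posterior $\pi(H_i)$ is proportional to $\exp U^i$, so the MAP estimates are the maximizers of $U^i$. As in [13], the potentials $\phi_v(H_i)$ are positive. Zero potentials are covered in the Appendix.

Inequalities and absolute values of vectors and matrices are entrywise. In particular, $W>0$ means that every entry of $W$ is positive. A nonnegative square matrix is *primitive* if one of its powers is positive, and *irreducible* if its positive entries form a strongly connected graph. The all-ones column vector is $\mathbf 1$.

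## 3 Collaborative Framework

**Belief propagation.** The messages start from $m_0^i=1$. Messages and beliefs are then given by
$$m_k^i(v',v)=\phi_{v'}(H_i)\prod_{v''\in N(v')\setminus\{v\}}m_{k-1}^i(v'',v'),\qquad 
\hat\pi_k^v(H_i)\propto\phi_v(H_i)\prod_{v'\in N(v)}m_k^i(v',v),$$
where $\hat\pi_k^v$ is normalized to be a probability vector. Let $A$ be the binary $E\times E$ matrix with $a_{ee'}=1$ exactly when $d(e')=s(e)$ and $s(e')\ne d(e)$. With $x_k^i(e)=\log m_k^i(e)$ and $w^i(e)=u^i(s(e))$, the update reads $x_k^i=w^i+Ax_{k-1}^i$. Hence
$$x_k^i=\sum_{n=0}^{k-1}A^nw^i. \tag{1}$$

**Broadcast.** Let $A_k$ be the binary $V\times V$ matrix whose $(v,v')$ entry records whether $v$ hears $v'$ in round $k$. Obtain $P_k$ from $I+A_k$ by dividing each column by its sum. The states are
$$z_k^i=P_k\cdots P_1u^i. \tag{2}$$
This is [13, Equation (30)]. Each $P_k$ has a positive diagonal and satisfies $\mathbf 1^TP_k=\mathbf 1^T$.

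## 4 Consensus and Convergence

Both recursions are controlled by the following inequality.

**Lemma 4.1** *Let $P_1,P_2,\dots$ be any nonnegative square matrices with a common left eigenvector $l>0$, and put $\Pi_k=P_k\cdots P_1$. Suppose that $P_b\cdots P_a$ equals one fixed matrix $W>0$ for each interval $[a,b]$ in a family of disjoint intervals. Let $\nu_k$ count the intervals of the family contained in $[1,k]$. Then there is $\theta\in(0,1)$, depending only on $W$ and $l$, such that for every real vector $g$ and every $k$,*
$$|\Pi_kg-c\,\Pi_k\mathbf 1|\le\theta^{\nu_k}\,\|g-c\mathbf 1\|_\infty\,\Pi_k\mathbf 1,\qquad\text{where } c=\frac{l^Tg}{l^T\mathbf 1}. \tag{3}$$

**Proof.** Choose $\epsilon>0$ so small that $W'=W-\epsilon\mathbf 1l^T$ is positive. Each entry of $W'$ is strictly smaller than the corresponding entry of $W$, so $W'\le\theta W$ for some $\theta\in(0,1)$. Form $\Pi_k'$ from $\Pi_k$ by replacing each of the $\nu_k$ blocks $W$ by $W'$. Since all factors are nonnegative,
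$$0\le\Pi_k'\le\theta^{\nu_k}\Pi_k.$$
Every $P_j$ maps the hyperplane $\{\xi:l^T\xi=0\}$ into itself, and $W'$ agrees with $W$ on this hyperplane. Hence $\Pi_k'$ agrees with $\Pi_k$ on it. The vector $\xi=g-c\mathbf 1$ lies in the hyperplane, so
$$|\Pi_k\xi|=|\Pi_k'\xi|\le\|\xi\|_\infty\,\Pi_k'\mathbf 1\le\theta^{\nu_k}\|\xi\|_\infty\,\Pi_k\mathbf 1.\qquad\square$$

The main theorem of [13] is formulated in terms of a positive left eigenvector $l$ of $A$, through the *weighted out-degrees*
$$o(v)=\sum_{e:\,s(e)=v}l_e.$$
The vector $l$ is thus part of the statement. The proof uses no other spectral information.

**Theorem 4.1** ([13, Theorem 4.1]) *Let $A$ be primitive. If*
$$\prod_{v\in V}\phi_v(H_i)^{o(v)}<\max_j\prod_{v\in V}\phi_v(H_j)^{o(v)},$$
*then $\hat\pi_k^v(H_i)\to0$ at every sensor $v$.*

**Proof.** Let $j$ attain the maximum and put $g=w^j-w^i$. By hypothesis,
$$l^Tg=\sum_{v}o(v)\big(u^j(v)-u^i(v)\big)>0.$$
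Apply Lemma 4.1 with every $P_n=A$, with $W=A^p>0$, and with consecutive intervals of length $p$. Then $c>0$ and $\nu_n\to\infty$, so for all large $n$,
$$A^ng\ge\tfrac c2A^n\mathbf 1\ge\tfrac c2\mathbf 1. \tag{4}$$
The last step holds because a primitive integer matrix has no zero row, so that $A\mathbf 1\ge\mathbf 1$. By (1), every entry of $x_k^j-x_k^i$ tends to $+\infty$. Since $N(v)$ is nonempty,
$$\hat\pi_k^v(H_i)\le\frac{\hat\pi_k^v(H_i)}{\hat\pi_k^v(H_j)}=\frac{\phi_v(H_i)}{\phi_v(H_j)}\exp\Big(-\sum_{v'\in N(v)}(x_k^j-x_k^i)(v',v)\Big)\longrightarrow0.\qquad\square$$

In particular, if $A$ is primitive and $o(v)$ is the same for all $v$, then the beliefs concentrate on the MAP estimates.

## 5 Modified BP Algorithms

Three variants are proposed in [13, Equations (24)–(26)] to remove the weights $o(v)$. Let $b_e$ be the sum of column $e$ of $A$, and let $b_{\max}=\max_eb_e$.

- **Weighted self-loops:** $z_k^i=\sum_{n<k}B^nw^i$, with $B=A+\mathrm{diag}(b_{\max}-b_e)$.
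- **Normalization:** $z_k^i=B^kw^i$, with $B=(I+A)\,\mathrm{diag}\big((1+b_e)^{-1}\big)$.
- **Broadcast:** $z_k^i=B^ku^i$, where $B$ is the matrix $P_k$ of (2) when all links of $G$ work.

We say that an algorithm *selects from* a set of hypotheses if, for all large $k$ and at every coordinate, all maximizers of $i\mapsto z_k^i$ lie in that set. Let $d_v$ be the out-degree of $v$.

**Theorem 5.1** *(a) On every strongly connected graph, the broadcast algorithm selects from the MAP estimates.*

*(b) Each of the first two algorithms, if its matrix $B$ is primitive, selects from the maximizers of $\sum_vd_vu^i(v)$. If in addition $w^i(e)$ is replaced by $u^i(s(e))/d_{s(e)}$, it selects from the MAP estimates.*

**Proof.** In all three cases $B$ has equal column sums, so $\mathbf 1$ is a left eigenvector. In (a), $B^{|V|}>0$, because any two vertices are joined by a path that can be padded to length $|V|$ using the positive diagonal. Thus $B$ is primitive in every case. Lemma 4.1 gives $B^ng\ge\frac c2B^n\mathbf 1>0$ for large $n$ whenever $\mathbf 1^Tg>0$. For weighted self-loops $B$ is an integer matrix, so as in (4) the partial sums tend to $+\infty$.

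Take for $g$ the difference of the inputs for two hypotheses. It remains to note that $\mathbf 1^Tu^i=U^i$ and $\mathbf 1^Tw^i=\sum_vd_vu^i(v)$, and that the latter sum becomes $U^i$ after the replacement. $\square$

Part (b) differs from [13, Theorem 5.1], which asserts MAP-consensus without the replacement. That assertion fails.

**Example:** Let $G$ be the directed cycle $1\to2\to3\to4\to1$ with the extra edge $1\to3$. The matrix $A$ is irreducible and has cycles of lengths 3 and 4, so $A$ and both matrices $B$ in (b) are primitive. Take $M=2$ and $u^1-u^2=(-2,3,0,0)$. Then $U^1-U^2=1$, while $\sum_vd_v(u^1(v)-u^2(v))=-1$. Both algorithms select $H_2$, although $H_1$ is the unique MAP estimate.

## 6 Robustness to Packet Losses

For time-varying links, it is enough to find one positive product that keeps recurring.

**Theorem 6.1** ([13, Theorem 6.2]) *Let $A_1,A_2,\dots$ be iid with $\mathbb E[A_1]$ irreducible, and put $\gamma_k=P_k\cdots P_1\mathbf 1/|V|$. Then $\gamma_k>0$ and, almost surely,*
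$$\lim_{k\to\infty}\frac{z_k^i(v)}{\gamma_k(v)}=\sum_{v'\in V}u^i(v')\qquad\text{for all $v$ and $i$}. \tag{5}$$
*In particular, almost surely, for all large $k$ every mode of $(z_k^i(v):i=1,\dots,M)$ is a mode of $\pi$.*

**Proof.** Let $Q_1,\dots,Q_r$ be the values that $P_1$ takes with positive probability, and put $C=Q_r\cdots Q_1$. All factors have positive diagonals. Hence $C$ is positive on the diagonal and wherever some $Q_s$ is positive, and so wherever $\mathbb E[A_1]$ is positive. By irreducibility and padding of paths, $W=C^{|V|}>0$.

Cut time into intervals of $r|V|$ rounds. Each interval has product $W$ with the same positive probability, independently of the others. Almost surely, infinitely many do. Apply Lemma 4.1 to these intervals with $l=\mathbf 1$ and $g=u^i$, so that $c=U^i/|V|$. The positive diagonals give $\gamma_k>0$, and dividing (3) by $\gamma_k(v)$ yields
$$\left|\frac{z_k^i(v)}{\gamma_k(v)}-U^i\right|\le|V|\,\|u^i-c\mathbf 1\|_\infty\,\theta^{\nu_k}\longrightarrow0.$$
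Since $\gamma_k(v)$ is positive and does not depend on $i$, the inequality $U^i<U^j$ forces $z_k^i(v)<z_k^j(v)$ for all large $k$. $\square$

The same substitution works when the positive blocks differ.

**Corollary 6.1** *Let $A_1,A_2,\dots$ be any binary matrices with zero diagonal. Suppose that the $P_k$ have positive products over disjoint intervals of lengths $\lambda_1,\lambda_2,\dots$, where $\sum_j|V|^{-\lambda_j}=\infty$. Then (5) holds.*

**Proof.** Positive entries of $P_k$ are at least $1/|V|$. The entries of the $j$th product $W_j$ therefore lie in $[\delta_j,1]$, where $\delta_j=|V|^{-\lambda_j}$. Consequently,
$$0\le W_j-\delta_j\mathbf 1\mathbf 1^T\le(1-\delta_j)W_j.$$
The proof of Lemma 4.1 now gives (3), with $\theta^{\nu_k}$ replaced by the product of $1-\delta_j$ over the intervals contained in $[1,k]$. This product tends to zero. $\square$

This removes the hypothesis in [12, Proposition 4] that the weights exceed a fixed positive level infinitely often. It also allows $\lambda_j\le\log(j+T)/\log|V|$ for a constant $T$, which is twice the bound in [11, Proposition 2].

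**Remark 6.1** The proof in [13] shows that differences between columns of $P_k\cdots P_1$ tend to zero, and then concludes (5). This step needs a further argument, because $\gamma_k(v)$ need not stay away from zero. For instance, take two sensors whose links work independently with probability $1/2$. After $t$ consecutive rounds in which only $1\to2$ works, $\gamma_k(1)\le2^{-t}$, and arbitrarily long such runs occur almost surely. In (3) the error bound already carries the factor $\gamma_k(v)$.

**Remark 6.2** It is stated in [13, Remark 6.1] that, on an irreducible aperiodic graph, it suffices for every link to work infinitely often. The Appendix gives a counterexample. Some further condition, such as that of Corollary 6.1, is needed.

## 7 Comparison of Proofs

All the proofs in Table 1 start from the occurrence of positive products or of a similar flooding event. The table lists what each needs after that.

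| Proof | Further steps |
|---|---|
| [13], BP | Perron–Frobenius limit theorem with an error bound; weighted averaging of the errors |
| Doeblin's method for a fixed matrix | Rescaling to a stochastic matrix; norm contraction; positivity of the limit |
| [13], packet losses | Two ergodicity coefficients; an inequality quoted from [15]; tail estimate; the step in Remark 6.1 |
| [1, 12] | Additive mixing; lower bound on the weights along a subsequence; monotonicity of the error |
| [10, 11], deterministic schedules | Row-stochastic change of variables; lower bound on the weights; range contraction; identification of the limit |
| [6], one link per round | Monotonicity of extreme ratios; contraction on a state-dependent event; decoupling of these events |
| [2, 14] | Projective metric; Birkhoff's contraction theorem; identification of the limit |
| This paper | Replace $W$ by $W-\epsilon\mathbf 1l^T\le\theta W$ |

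Table 1: Ingredients of the convergence proofs.

For a fixed matrix, the saving over Doeblin's own method is modest. For packet losses it is larger, since one substitution proves convergence, identifies the limit and covers the times between blocks. Some of these works treat more general models. In particular, [6] allows mass to be lost, so the common left eigenvector that we rely on is absent there.

## 8 Conclusion

The BP theorem and the packet-loss theorem of [13] have the same cause. On the hyperplane that contains the error, a positive block acts like a nonnegative matrix that is entrywise smaller by a fixed factor. Each occurrence of the block multiplies the bound on the relative error by that factor, whichever links work in between.

## 9 Appendix

**Zero potentials.** For $\pi$ to be defined, some hypothesis must have all its potentials positive. Hypotheses evolve separately, so the proofs of Theorems 4.1 and 6.1 apply to all such hypotheses. Suppose instead that $\phi_v(H_i)=0$ for some $v$, so that $u^i(v)=U^i=-\infty$. Absent links contribute nothing, that is, $0\cdot(-\infty)=0$. If $A^p>0$, then all BP messages for $H_i$ vanish for $k>p$. In (2), every entry of $z_k^i$ equals $-\infty$ once the first positive block is complete. Both theorems therefore remain valid.

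**Ties.** The "common modes" in [13, Theorem 6.2] must be read as in Theorem 6.1, because the two sets of modes can differ when there is a tie. On the lossless bidirectional path with three vertices, take $M=2$ and $u^1-u^2=(1,0,-1)$. Both hypotheses are MAP estimates, yet $z_k^1-z_k^2=2^{-k}(1,0,-1)$ for all $k$.

**Counterexample for Remark 6.2.** Take the complete directed graph on three vertices, $M=2$, and $g=u^1-u^2=(2,-1,0)$. Then $H_1$ is the unique MAP estimate. In phase $j=1,2,\dots$, a single link works for $j+3$ rounds. The links are taken cyclically from the list
$$(1,3),\ (2,1),\ (3,2),\ (2,3),\ (1,2),\ (3,1),$$
so each works infinitely often.

Let $R_j$ be the product over phase $j$, and let $(a,b)$ be its link. Let $T_j$ be the matrix that transfers the whole content of $a$ to $b$. Each round transfers half the content of $a$, so $\|R_j-T_j\|_1=2^{-j-2}$ in the $\ell^1$ operator norm. All these matrices are column-stochastic and so have norm one. Telescoping gives
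$$\|R_j\cdots R_1g-T_j\cdots T_1g\|_1\le\|g\|_1\sum_{n\ge1}2^{-n-2}=\tfrac34.$$
With the chosen list, each $T_j$ transfers into the vertex that holds $0$. Thus $T_j\cdots T_1g$ is always a permutation of $(2,-1,0)$. At the end of every phase, some sensor therefore has $z_k^1(v)-z_k^2(v)\le-\frac14$ and prefers $H_2$. $\square$
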